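\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{An Additive Bound on the Cost of Perfect Load Balancing in Cache Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much communication a cache network needs when its servers have no spare capacity. Each server stores $M$ out of $K$ files, and requested files are independent samples from a known popularity distribution. A request assigned to a server that lacks its file pays a miss cost of at least the network diameter.

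We prove that for $M\ge2$ the costs of limited storage and limited load add rather than multiply. In every metric network, a simple random placement admits a perfectly balanced assignment whose expected cost is at most the sum of two terms. The first is the optimal balanced cost with unlimited storage. The second is a constant times the nearest replica cost of a random placement with a constant factor less storage. On graphs with uniform ball growth, with miss cost equal to the diameter and at least half of the capacity in use, this reduces the offline three-way trade-off to its two boundary cases, up to constants.

For $n$ requests at uniform origins on the $\sqrt n\times\sqrt n$ torus, with miss cost $\sqrt n$, a centralized online strategy gives every server exactly one request, at a cost of optimal order for every popularity distribution and every $M\ge 2$. For uniform popularity and $M\le K\le nM$, the cost per request is $\Theta(\sqrt{K/M}+\sqrt{\log n})$. In contrast, for $M=1$ and $K\le\sqrt n$, every placement costs $\Omega(\sqrt{K\log n})$.
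\end{abstract}

\centerline{\textbf{Keywords}}
Cache Networks, Load Balancing, Communication Cost, Content Placement, Optimal Matching, Online Algorithms.

\section{Introduction}

\subsection{Problem Motivation}

A request in a cache network may travel far for two reasons: the nearby servers do not store its file, or they are already busy. The first reason is a shortage of \emph{storage} and the second is a limit on \emph{load}. Both are paid for in \emph{communication}.

Jafari Siavoshani, Pourmiri and Shariatpanahi \cite{JPS} asked how these three quantities trade off. They considered $n$ servers on a torus, each holding $M$ out of $K$ files, and $n$ random requests. For uniform popularity, $K=n$ and $M=n^\alpha$ with $0<\alpha<1/2$, they found two points of the trade-off. Sending each request to the nearest replica costs $\Theta(\sqrt{K/M})$ hops and creates a maximum load of $\Omega(\log n/\log\log n)$. A two choices strategy lowers the load to $\Theta(\log\log n)$ and multiplies the cost by $\log n$.

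These results describe two particular strategies. They leave open how much communication a given storage and load actually require. The hardest case is \emph{perfect} balance, where the number of requests equals the total capacity. Every server must then be filled with requests for the few files it holds. A local excess of demand for any one file has to be carried to a place with a shortage, and there are $K$ such imbalances to remove at once. One may therefore expect the two constraints to amplify each other. We show that they do when each server holds one file, and that a second file removes the effect.

\subsection{Problem Setting and Our Contributions}

We consider $n$ servers in an arbitrary finite metric space. Each stores $M$ files and may serve at most $L$ requests. Requested files are drawn independently from a known distribution $\mc P$. A request pays the distance to its server if that server stores the file. Otherwise it is a \emph{miss} and pays a fixed cost $D$, which is at least the diameter. A miss still counts toward the load.

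Our main result, Theorem~\ref{thm:main}, holds for every $M\ge2$, every $\mc P$, every network and every set of at most $nL$ request origins. It gives a random placement under which the optimal total cost satisfies
\[
\TR_L\ \le\ \E\,\OPT_L\ \le\ \TR_L+\kappa L\,N_S(c\q).
\]
Here $\TR_L$ is the optimal cost with load limit $L$ and unlimited storage. The term $N_S(\q)$ is the nearest replica cost, with no load limit, when files are scattered at random with densities $\q$. Any densities that fit in the caches may be chosen, and $c,\kappa$ are absolute constants. The load limit is respected exactly, and the placement does not depend on the network, the origins or $L$. We obtain the following further results.

\begin{itemize}
\item \emph{The offline trade-off on homogeneous graphs.} Let $C^*(M,L)$ be the least expected cost per request over all placements and assignments. Suppose that balls of equal radius have comparable sizes, the origins are uniform, $D$ is the diameter, and at least half of the capacity is used. Then for $M\ge2$,
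\[
1+C^*(M,L)=\Theta\big(1+C^*(K,L)+C^*(M,\infty)\big)
\]
(Theorem~\ref{thm:homog}). This covers all connected vertex-transitive graphs.

\item \emph{Perfect balance online.} On the torus, with $n$ uniform origins and $D=\sqrt n$, an online strategy achieves $L=1$ for every $\mc P$ and every $M\ge2$. Its expected cost is within a constant factor of the best offline assignment under the best placement (Theorem~\ref{thm:torus}). For uniform popularity and $M\le K\le nM$, the cost per request is
\[
\Theta\big(\sqrt{K/M}+\sqrt{\log n}\big).
\]

\item \emph{The placement of \cite{JPS}.} For uniform popularity, the last bound also holds when each server simply caches $M$ independent random files (Theorems~\ref{thm:indep} and~\ref{thm:torus}). In the regime $K=n$, $M=n^\alpha$ of \cite{JPS}, load $1$ therefore costs only a constant factor more than the nearest replica strategy.

\item \emph{Two files are necessary.} For $M=1$, uniform popularity and $K\le\sqrt n$, perfect balance on the torus costs $\Omega(\sqrt{K\log n})$ under every placement (Example~\ref{ex:one}).
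\end{itemize}

Our strategies are centralized: the online one knows which servers are still free, whereas the strategy of \cite{JPS} makes only two load queries per request. Our results thus describe what the resources of the network permit when information is not the bottleneck.

\subsection{Related Work}

Each pair of the three quantities has its own literature.

\emph{Storage} vs.\ \emph{Communication.} Gitzenis, Paschos and Tassiulas \cite{GPT} found the order-optimal replication densities on the grid. Baev, Rajaraman and Swamy \cite{BRS} gave constant factor approximation algorithms for data placement in general metrics.

\emph{Storage} vs.\ \emph{Load.} Jordan and Graves \cite{JG} observed that servers able to handle two suitably chosen demand types perform nearly as well as fully flexible ones. Rigorous results on sparse flexibility include \cite{CZZ,LLM,RM}. These models have no distances. Theorem~\ref{thm:main} can be read as a form of the Jordan--Graves principle for transportation cost in arbitrary metric spaces.

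\emph{Communication} vs.\ \emph{Load.} With unlimited storage, perfect balance is the random matching problem. Ajtai, Koml\'os and Tusn\'ady \cite{AKT} discovered its $\sqrt{\log n}$ factor in the plane; see \cite{BL} for a short proof and \cite{AGGT} for exact asymptotics. Surplus capacity can lower the cost substantially \cite{AALS,Kanoria}. Holden, Peres and Zhai \cite{HPZ} and Gupta, Guruganesh, Peng and Wajc \cite{GGPW} gave online algorithms that keep the set of free servers uniformly distributed. Our online strategy is the algorithm of \cite{GGPW} run with our cost function, and the new part is the bound on its cost. The power of two choices \cite{ABKU} under proximity or graph constraints is studied in \cite{KP,PBT,BPSS}.

Fewer works combine distance, capacity and compatibility. Guha and Munagala \cite{GM} approximate data placement for known demands while exceeding capacities by a constant factor. Ameen, Sentenac and Yu \cite{ASY} study matching size when compatibility is determined by distance alone. Apart from \cite{JPS}, the closest work is that of Amir, Angel and Holroyd \cite{AAH}. They determine the optimal tail of the matching distance for Poisson points in $\mathbb R^d$ with finitely many colours and general compatibility rules. Their constants depend on the colours and the rules, so their bounds do not separate $\sqrt{K\log n}$ from $\sqrt K+\sqrt{\log n}$. We are not aware of an earlier additive bound at full capacity that is uniform in the library and in the metric.

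Our proof writes the dual of the assignment problem as an empirical process. The second file at each server gives this process a negative drift. Symmetrization and contraction then split it into one problem per file, and in each of these the drift acts like surplus capacity. This way of using a negative drift comes from the offset Rademacher method in learning theory \cite{LRS}.

Section~\ref{sec:setting} fixes the model. Section~\ref{sec:surplus} treats a single file with surplus capacity. Section~\ref{sec:bundle} introduces the \emph{two-bundle strategy} and proves the main theorem, and Section~\ref{sec:online} analyzes the online strategy. Section~\ref{sec:discussion} discusses limitations. Standard inequalities are collected in the Appendix.

\section{Notation and Problem Setting}\label{sec:setting}

\subsection{Notation}

Let $(V,d)$ be a finite metric space, such as a connected graph with its hop distance, and let $B_r(v)=\{u: d(u,v)\le r\}$. Fix $D>0$ with $D\ge\operatorname{diam}(V)$. For $S\subseteq V$, let $\mc L(S)$ be the set of $1$-Lipschitz functions from $S$ to $[0,D]$, and define the nonincreasing function
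\[
\psi_S(x):=\sum_{v\in S}\int_0^D e^{-x|B_r(v)\cap S|}\,dr .
\]
For a function $w$ on $S$ we write $w(Q)=\sum_{v\in Q}w(v)$. We put $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The letters $c\in(0,1]$ and $\kappa\ge1$ denote absolute constants that may change between occurrences. Constants in asymptotic notation are absolute unless stated otherwise.

\subsection{Problem Setting}

The servers form a set $S\subseteq V$ with $|S|=n$. The library is $[K]=\{1,\dots,K\}$, with popularity $\mc P=(p_1,\dots,p_K)$. A \emph{placement} gives each server $v$ a cache $T_v\subseteq[K]$ with $|T_v|\le M$, independently of the requests.

There are $m\le nL$ requests, where $L\ge1$ is an integer. Their origins are arbitrary points of $V$. Their files are independent samples from $\mc P$, independent of the origins. Assigning a request with origin $u$ and file $j$ to server $v$ costs
\[
d_j(u,v):=\begin{cases}d(u,v)&\text{if }j\in T_v,\\ D&\text{otherwise.}\end{cases}
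\]
The second case models a fetch from an external source. Some such convention is needed, because at full capacity an assignment without misses need not exist. Theorem~\ref{thm:torus}(c) bounds the number of misses on the torus under uniform popularity.

\begin{definition}[Assignment Cost and Transport Cost]
$\OPT_L$ is the least total cost of an assignment that gives at most $L$ requests to each server. $\TR_L$ is the same minimum when every server stores the whole library.
\end{definition}

The quantity $\TR_L$ depends only on the origins, and $\TR_L\le\OPT_L$.

\begin{definition}[Nearest Replica Cost]
A \emph{replication profile} is a vector $\q\in[0,1]^K$ with $\sum_jq_j\le M$. For any nonnegative vector $\q$, let
\[
N_S(\q):=\sum_{j}p_j\,\psi_S(q_j).
\]
\end{definition}

To interpret $N_S(\q)$, let each server hold file $j$ independently with probability $1-e^{-q_j}$, and let one request be born at each server. Then $N_S(\q)$ is the expected total cost of the nearest replica strategy.

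The \emph{aligned instance} on $S$ has $L=1$ and exactly one request born at each server. For a given random placement, $\Phi(S)$ denotes its expected optimal cost. It is the only instance that we need to analyze.

\begin{lemma}\label{lem:align}
For every random placement and all fixed origins, $\E\,\OPT_L\le\TR_L+L\,\Phi(S)$.
\end{lemma}

\begin{proof}
Move each request to the server it receives in an optimal solution for $\TR_L$, chosen without looking at the files. Add independent dummy requests until there are $L$ at each server. Split them into $L$ aligned instances and solve each optimally. Returning the real requests to their origins adds at most $\TR_L$, since $d_j(\cdot,v)$ is $1$-Lipschitz.
\end{proof}

\section{Matching with Surplus}\label{sec:surplus}

In this section there is a single file, and supply exceeds demand on average. Balls are taken inside $S$. We make no assumption on the metric, and the following greedy covering takes the place of geometry.

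\begin{lemma}\label{lem:cover}
For every $r>0$ there are a partition of $S$ into cells $Q$, and sets $Q\subseteq Q^*\subseteq S$, such that:
\begin{itemize}
\item[(i)] each $Q^*$ has diameter at most $4r$;
\item[(ii)] each point lies in at most two of the sets $Q^*$;
\item[(iii)] $|Q^*|\ge|B_r(v)|$ for every $v\in Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Among the points not yet in a cell, choose $z$ with $|B_r(z)|$ largest. Let $Q$ consist of all such points within distance $2r$ of $z$, put $Q^*=Q\cup B_r(z)$, and repeat. Properties (i) and (iii) hold by construction. The chosen centers are more than $2r$ apart, so their balls are disjoint, which gives (ii).
\end{proof}

\begin{lemma}\label{lem:sup}
\begin{itemize}
\item[(a)] Let $A_v$ and $H_v$, $v\in S$, be independent Bernoulli variables with means $\alpha$ and $\beta\ge36\alpha$, respectively. Then
\[
\E\sup_{g\in\mc L(S)}\sum_v(A_v-H_v)g(v)\le44\,\alpha\,\psi_S(\beta/18).
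\]
\item[(b)] Let $\xi_v$, $v\in S$, be independent, equal to $1$ and $-1$ with probability $p/2$ each, and equal to $0$ otherwise. Then for $0<\eta\le1$,
\[
\E\sup_{g\in\mc L(S)}\sum_v(\xi_v-\eta p)g(v)\le\frac{2100}{\eta}\,p\,\psi_S\Big(\frac{\eta^2p}{1024}\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $t$ range over the scales $D/2,D/4,\dots$. For $x\in[0,D]$,
\begin{equation}\label{eq:layers}
x=\sum_t\min\{(x-t)^+,t\}\le\sum_tt\,\one[x>t],
\qquad \sum_tt\,\one[x>t/2]\le4x .
\end{equation}
Fix $\delta\in(0,1/2]$, and let $\mc Q_t$ be the partition of Lemma~\ref{lem:cover} for $r=\delta t/4$. Given $g\in\mc L(S)$, call $Q\in\mc Q_t$ \emph{active} if $g>t$ somewhere on $Q$. In that case $g>t/2$ on all of $Q^*$, by (i). Hence (ii) and \eqref{eq:layers} give, for all nonnegative weights $w$,
\begin{equation}\label{eq:offset}
\sum_tt\sum_{Q\in\mc Q_t\text{ active}}w(Q^*)\le8\sum_vw(v)g(v).
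\end{equation}
The intervals $[\delta t/8,\delta t/4]$ have disjoint interiors, so (iii) gives
\begin{equation}\label{eq:scales}
\sum_tt\sum_{Q\in\mc Q_t}|Q|\,e^{-x|Q^*|}\le\sum_v\sum_tt\,e^{-x|B_{\delta t/4}(v)|}\le\frac8\delta\,\psi_S(x).
\end{equation}
We also use that $Z\sim\mathrm{Bin}(s,\alpha)$ satisfies
\begin{equation}\label{eq:bin}
\E[Ze^Z]=e\alpha s\,(1+(e-1)\alpha)^{s-1}\le e\alpha s\,e^{2\alpha s}.
\end{equation}

\textbf{Part (a).} Take $\delta=1/2$. Apply \eqref{eq:layers} to the terms with $A$ and \eqref{eq:offset} to the terms with $H$. For every $g$ this gives
\[
\sum_v(A_v-H_v)g(v)\le\sum_tt\sum_{Q\in\mc Q_t}\big(A(Q)-H(Q^*)/8\big)^+,
\]
and the right side does not depend on $g$. We have $(a-y)^+\le ae^{a-y}$ for $a,y\ge0$, and $1-e^{-1/8}>1/9$. By \eqref{eq:bin},
\[
\E\big(A(Q)-H(Q^*)/8\big)^+\le e\alpha|Q|\,e^{2\alpha|Q|-\beta|Q^*|/9}\le e\alpha|Q|\,e^{-\beta|Q^*|/18}.
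\]
Now (a) follows from \eqref{eq:scales}, since $16e<44$.

\textbf{Part (b).} Take $\delta=\eta/48$ and $\theta=\eta/32$. Put $Z_Q=\sum_{v\in Q}|\xi_v|$ and $y_Q=\eta p|Q^*|/16$. The layer $g_t=\min\{(g-t)^+,t\}$ vanishes on inactive cells. On an active cell it takes values in $[0,t]$ and varies by at most $\delta t$. Thus
\[
\sum_{v\in Q}\xi_vg_t(v)\le t\,\xi(Q)^++\delta t\,Z_Q .
\]
Sum over cells and scales, and apply \eqref{eq:offset} with $w\equiv\eta p$. We obtain
\[
\sum_v(\xi_v-\eta p)g(v)\le\sum_tt\sum_{Q\in\mc Q_t}\Big[(\xi(Q)-y_Q)^++(\delta Z_Q-y_Q)^+\Big].
\]
For the first term we use $\E e^{\theta\xi_v}\le e^{\theta^2p}$, $\E[|\xi_v|e^{\theta\xi_v}]\le ep$ and $\theta y_Q=2\theta^2p|Q^*|$:
\[
\E(\xi(Q)-y_Q)^+\le\E\big[Z_Qe^{\theta(\xi(Q)-y_Q)}\big]\le ep|Q|\,e^{-\theta^2p|Q^*|}.
\]
For the second we use $y_Q/\delta=3p|Q^*|$ and \eqref{eq:bin}:
\[
\E(\delta Z_Q-y_Q)^+\le\E\big[Z_Qe^{Z_Q-3p|Q^*|}\big]\le ep|Q|\,e^{-p|Q^*|}.
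\]
Now (b) follows from \eqref{eq:scales}, since $16e/\delta<2100/\eta$.
\end{proof}

Part (a) has the following meaning in terms of matchings.

\begin{lemma}\label{lem:surplus}
In the setting of Lemma~\ref{lem:sup}(a), suppose that each point with $A_u=1$ must either be matched to its own point with $H_v=1$, at cost $d(u,v)$, or be dropped, at cost $D$. The minimum total cost has expectation at most $44\alpha\,\psi_S(\beta/18)$.
\end{lemma}

\begin{proof}
By duality for bipartite matching, the minimum equals $\sum_uA_ua_u-\sum_vH_v\pi_v$ for some numbers with $\pi_v\ge0$, $a_u\le D$, and $a_u\le\pi_v+d(u,v)$ whenever $A_u=H_v=1$. Define
\[
g(u)=\min\Big\{D,\ \min_{v:H_v=1}\big(\pi_v+d(u,v)\big)\Big\}.
\]
Then $g\in\mc L(S)$, $a_u\le g(u)$ when $A_u=1$, and $\pi_v\ge g(v)$ when $H_v=1$. Apply Lemma~\ref{lem:sup}(a).
\end{proof}

After some points have been matched, the rest can be realigned at no greater cost.

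\begin{lemma}\label{lem:complete}
Let $I\subseteq S$ and let $\sigma:I\to S$ be injective. There is a bijection from $S\setminus I$ to $S\setminus\sigma(I)$ of total length at most $\sum_{u\in I}d(u,\sigma(u))$.
\end{lemma}

\begin{proof}
The arcs $u\to\sigma(u)$ split $S$ into cycles and paths, where a path may be a single point. The paths start at the points outside $\sigma(I)$ and end at the points outside $I$. Map the end of each path to its start and use the triangle inequality.
\end{proof}

\section{Two-Bundle Strategy}\label{sec:bundle}

We now return to many files and no surplus. Two examples show what kind of bound can be hoped for. The \emph{torus} always means the $\sqrt n\times\sqrt n$ torus with a server at every node and $n$ independent uniform origins.

\begin{example}[$M=1$]\label{ex:one}
On the torus, let $D\ge\sqrt n$, let $\mc P$ be uniform, and let $K\le\sqrt n$. Every placement with $M=1$ has $\E\,\OPT_1/n=\Omega(\sqrt{K\log n})$. Thus the nearest replica distance $\sqrt K$ and the transport cost $\sqrt{\log n}$ multiply.
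\end{example}

\begin{proof}[Proof of Example~\ref{ex:one}]
We may assume that every cache holds exactly one file. Requests and servers are then points of $V\times[K]$, and the cost is a metric on this set: it is $d$ between points with the same file and $D$ otherwise. By the triangle inequality, $2\,\E\,\OPT_1$ is at least the expected cost of matching two independent sets of $n$ requests to each other.

Condition on the files in both sets, and let $t_j$ be the smaller of the two numbers of requests for $j$. Consider the first $t_j$ origins with file $j$ in each set. By Kantorovich duality, their optimal matching cost is the difference of the sums of some $1$-Lipschitz function $f_j$ over the two samples. Shift $f_j$ to have mean zero on $V$, so that $|f_j|\le D$. Then $(u,j)\mapsto f_j(u)/2$ is $1$-Lipschitz on $V\times[K]$. The other origins are independent of the functions $f_j$ and contribute zero in expectation. Therefore
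\[
2\,\E\,\OPT_1\ge\tfrac12\,\E\sum_j\tau_{t_j},
\]
where $\tau_k$ is defined in Lemma~\ref{lem:akt}. By a Chernoff bound, with probability $1-o(1)$ all $t_j$ are at least $n/(2K)\ge\sqrt n/2$. On this event Lemma~\ref{lem:akt} gives $\sum_j\tau_{t_j}\ge cn\sqrt{K\log n}-2n$.
\end{proof}

\begin{example}[Isolated clusters]\label{ex:clusters}
Take two pairs of servers, with distance $1$ inside each pair and a large distance $D$ between the pairs. Let $M=2$, let $\mc P$ be uniform on $K=4$ files, and consider the aligned instance. Here $\TR_1=0$, and storing all four files in each pair gives nearest replica distance at most $1$. However, under any placement some file is held by at most one server of the first pair. Both requests of that pair ask for it with probability $1/16$, so $\E\,\OPT_1\ge D/16$.
\end{example}

By Example~\ref{ex:clusters}, in a general metric we cannot use the best deterministic placement as the nearest replica benchmark. This is why $N_S(\q)$ refers to a random placement. The examples leave the following question.

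\begin{question}
For $M\ge2$, is the cost of perfect balance bounded by the sum of the transport cost and the nearest replica cost of a random placement?
\end{question}

The answer is yes, up to constants. The strategy groups the files into bundles and stores two bundles at each server.

\begin{definition}[Two-Bundle Strategy]\label{def:bundle}
Let $M\ge2$, let $\q$ be a replication profile, and put $\gamma=1/288$.
\begin{enumerate}
\item Sort the files by decreasing $q_j$, and cut the list into bundles $b=1,2,\dots$ of $\lfloor M/2\rfloor$ files each. The last bundle may be smaller. Put $P_b=\sum_{j\in b}p_j$ and $\bar q_b=\max_{j\in b}q_j$.
\item Let $b_0$ be the largest index with $\sum_{b\ge b_0}P_b\ge\gamma$. Call $b$ \emph{rare} if $P_b<\gamma/b_0$, and \emph{common} otherwise. Let $P'$ be the distribution $(P_b)$ conditioned on the common bundles.
\item Each server independently stores two bundles. The first is drawn from $P'$. The second is a given rare bundle $b$ with probability $\beta_b=\bar q_b/16+36P_b$. With the remaining probability it is a second independent draw from $P'$.
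\item Requests are served by a minimum cost assignment with load at most $L$.
\end{enumerate}
\end{definition}

We check that this is well defined. For $b\ge2$, the number $\bar q_b$ is at most the average of $q_j$ over bundle $b-1$. Since $\lfloor M/2\rfloor\ge M/3$ and $\bar q_b$ is nonincreasing,
\begin{equation}\label{eq:qbar}
\sum_b\bar q_b\le4,\qquad \bar q_b\le4/b .
\end{equation}
The rare bundles with $b\le b_0$ have total popularity less than $\gamma$, and so do all bundles with $b>b_0$. Hence common bundles exist, and $\sum_{b\text{ rare}}\beta_b\le1/4+72\gamma=1/2$.

\begin{thm}\label{thm:main}
There are absolute constants $c,\kappa>0$ with the following property. Let $M\ge2$, let $\mc P$ be any popularity distribution, and let $\q$ be any replication profile. For every network, every $D\ge\operatorname{diam}(V)$, every $L\ge1$ and any $m\le nL$ fixed origins, the two-bundle strategy satisfies
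\[
\TR_L\le\E\,\OPT_L\le\TR_L+\kappa L\,N_S(c\q).
\]
In particular, $\Phi(S)\le\kappa N_S(c\q)$.
\end{thm}

\begin{remark}
At full capacity, $m=nL$, both terms are needed in every network. Take any placement with independent, identically distributed caches in which file $j$ appears with probability $q_j\le1/2$. Since $1-q_j\ge e^{-2q_j}$, the requests moved as in Lemma~\ref{lem:align} have expected nearest replica cost at least $LN_S(2\q)$. That cost is at most $\TR_L+\E\,\OPT_L$. Together with $\TR_L\le\OPT_L$, this gives $\E\,\OPT_L\ge\frac13\big(\TR_L+LN_S(2\q)\big)$.
\end{remark}

The main step of the proof concerns caches with two independent files. We allow some servers to hold only one. For $U\subseteq S$ define
\[
\Delta(S,U):=\sup_{g\in\mc L(S)}\Big[\tfrac1{72}\,g(S)-g(U)\Big],
\]
which measures how unevenly $U$ is spread in $S$. Note that $\Delta(S,S)=0$.

\begin{lemma}\label{lem:two}
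Fix $U\subseteq S$, and let $X_v,Y_v,Z_v$, $v\in S$, be independent samples from $\mc P$. In the aligned instance, let the request born at $v$ ask for $X_v$. Let $T_v=\{Y_v,Z_v\}$ for $v\in U$, and $T_v=\{Y_v\}$ otherwise. Then
\[
\Phi(S)\le\Delta(S,U)+\kappa\sum_jp_j\,\psi_S(cp_j).
\]
\end{lemma}

\begin{proof}
\textbf{Duality.} There are numbers $a_u,\pi_v$ with $a_u\le\pi_v+d_{X_u}(u,v)$ for all $u,v\in S$ and $\OPT_1=\sum_ua_u-\sum_v\pi_v$. For each file $j$ define
\[
f_j(u)=\min_{v\in S}\big(\pi_v+d_j(u,v)\big).
\]
Each $f_j$ is $1$-Lipschitz and takes values in $[\min\pi,\min\pi+D]$. Moreover, $a_v\le f_{X_v}(v)$, and $\pi_v\ge f_j(v)$ for every $j\in T_v$. Hence
\[
\OPT_1\le\sum_v\Big[f_{X_v}(v)-\max_{j\in T_v}f_j(v)\Big].
\]
The right side does not change when we replace each $f_j$ by $g_j=f_j-\sum_ip_if_i$. Let $\mc G$ be the deterministic class of all families $g=(g_j)$ of $2$-Lipschitz functions on $S$ with $|g_j|\le D$ and $\sum_jp_jg_j\equiv0$. We have shown that
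\[
\OPT_1\le\sup_{g\in\mc G}\sum_v\varphi_v(g),\qquad
\varphi_v(g):=g_{X_v}(v)-g_{Y_v}(v)-\one[v\in U]\big(g_{Z_v}(v)-g_{Y_v}(v)\big)^+ .
\]

\textbf{Negative drift.} Fix $g\in\mc G$. Put $\bar g(v)=\frac12\sum_jp_j|g_j(v)|$ and $\|g\|=\sum_v\sum_jp_j|g_j(v)|$. Then $\bar g\in\mc L(S)$ and $\bar g(S)=\|g\|/2$. For $v\notin U$ we have $\E\varphi_v(g)=0$. For $v\in U$, symmetry and Jensen's inequality give
\[
\E\varphi_v(g)=-\tfrac12\E|g_{Z_v}(v)-g_{Y_v}(v)|\le-\tfrac12\E|g_{Y_v}(v)|=-\bar g(v),
\]
because $\E g_{Z_v}(v)=0$. With $\eta=1/1152$, it follows that
\[
\sum_v\E\varphi_v(g)\le-\bar g(U)\le\Delta(S,U)-\tfrac1{72}\bar g(S)=\Delta(S,U)-8\eta\|g\| .
\]

\textbf{Symmetrization and contraction.} Let $\varepsilon_v$ be independent uniform signs. The random functions $\varphi_v$ are independent, so Lemma~\ref{lem:sym}(a) yields
\[
\Phi(S)\le\Delta(S,U)+2\,\E\sup_{g\in\mc G}\Big[\sum_v\varepsilon_v\varphi_v(g)-4\eta\|g\|\Big].
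\]
Define
\[
\mc R:=\E\sup_{g\in\mc G}\Big[\sum_v\varepsilon_vg_{X_v}(v)-\eta\|g\|\Big].
\]
Its value is the same with $Y$ or $Z$ in place of $X$, or with all signs reversed. Split the supremum above according to the three terms of $\varphi_v$, giving them the offsets $\eta\|g\|$, $\eta\|g\|$ and $2\eta\|g\|$. The first two contribute $\mc R$ each. The map $x\mapsto-\one[v\in U]x^+$ is $1$-Lipschitz, so by Lemma~\ref{lem:sym}(b), applied conditionally on the files, the third contributes at most
\[
\E\sup_{g\in\mc G}\Big[\sum_v\varepsilon_v\big(g_{Z_v}(v)-g_{Y_v}(v)\big)-2\eta\|g\|\Big]\le2\mc R .
\]
Thus $\Phi(S)\le\Delta(S,U)+8\mc R$.

\textbf{Separating the files.} Put $\xi^j_v=\varepsilon_v\one[X_v=j]$. The expression inside $\mc R$ equals
\[
\sum_j\Big[\sum_v(\xi^j_v-\eta p_j)\,g_j^+(v)+\sum_v(-\xi^j_v-\eta p_j)\,g_j^-(v)\Big].
\]
The functions $g_j^+/2$ and $g_j^-/2$ lie in $\mc L(S)$. Take the supremum over each of them separately and apply Lemma~\ref{lem:sup}(b). This gives $\mc R\le\kappa\sum_jp_j\psi_S(cp_j)$.
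\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:align} it suffices to bound $\Phi(S)$. We treat each bundle as one file. Since $q_j\le\bar q_b$ for $j\in b$,
\begin{equation}\label{eq:bench}
\sum_bP_b\,\psi_S(x\bar q_b)\le N_S(x\q)\qquad\text{for all }x>0.
\end{equation}
Let $U$ be the set of servers whose second bundle is common. Servers belong to $U$ independently, with a probability $\beta\ge1/2$.

\textbf{Rare requests.} For each rare $b$, use Lemma~\ref{lem:surplus} to match the requests for $b$ to the servers holding $b$. The lemma applies because $\beta_b\ge36P_b$, and different rare bundles use disjoint sets of servers. Let $\Gamma$ be the total cost, including the dropped requests. By \eqref{eq:bench},
\[
\E\Gamma\le44\sum_{b\text{ rare}}P_b\,\psi_S(\bar q_b/288)\le44\,N_S(\q/288).
\]

\textbf{Common requests.} Let $S'\supseteq U$ be the set of unused servers. By Lemma~\ref{lem:complete}, the unmatched requests can be moved to distinct points of $S'$ at total cost at most $\Gamma$. Give each dropped request an independent dummy bundle from $P'$. Its real cost at any server is at most $D$, which $\Gamma$ already includes.

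Condition on the positions and bundles of the rare requests and of the rare replicas. These determine $U$, $S'$ and all moves so far. The bundles of the remaining requests and all common bundles in the caches are still independent samples from $P'$. So Lemma~\ref{lem:two} applies to $(S',U)$. By \eqref{eq:qbar}, every common bundle has $P'_b\ge\gamma/b_0\ge\gamma\bar q_{b_0}/4$. We conclude that
\begin{equation}\label{eq:three}
\Phi(S)\le2\,\E\Gamma+\kappa\,\E\psi_{S'}(c\bar q_{b_0})+\E\Delta(S',U).
\end{equation}

Since $U\subseteq S'\subseteq S$, Lemma~\ref{lem:thin}(a) gives $\E\psi_{S'}(x)\le\psi_S(x/4)$ for $x\le1$. The bundles $b\ge b_0$ have total popularity at least $\gamma$ and satisfy $\bar q_b\le\bar q_{b_0}$. So \eqref{eq:bench} gives $\psi_S(x\bar q_{b_0})\le N_S(x\q)/\gamma$. This bounds the second term of \eqref{eq:three} by $\kappa N_S(c\q)$.

Every function in $\mc L(S')$ extends to a function in $\mc L(S)$, so $\Delta(S',U)\le\Delta(S,U)$. Let $A_v$ be new independent Bernoulli variables with mean $1/72$. By Jensen's inequality and Lemma~\ref{lem:sup}(a),
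\[
\E\Delta(S,U)\le\E\sup_{g\in\mc L(S)}\sum_v\big(A_v-\one[v\in U]\big)g(v)\le\psi_S(1/36)\le N_S(\q/36),
\]
where the last step uses $q_j\le1$. All three terms of \eqref{eq:three} are now at most $\kappa N_S(c\q)$.
\end{proof}

When the network looks alike from every node, the obstacle of Example~\ref{ex:clusters} disappears and we can compare with all placements. Call a connected graph \emph{$\Lambda$-homogeneous} if $|B_r(u)|\le\Lambda|B_r(v)|$ for all $u,v,r$. For $m$ independent uniform origins, let $C^*(M,L)$ be the minimum of $\E\,\OPT_L/m$ over all placements with cache size $M$. Thus $C^*(K,L)=\E\,\TR_L/m$, and $C^*(M,\infty)$ is the best possible average nearest replica cost.

\begin{thm}\label{thm:homog}
Consider a $\Lambda$-homogeneous graph with a server at every node, and let $D$ be its diameter. For every $\mc P$, every $M\ge2$ and $1\le m\le nL$,
\[
\max\{C^*(K,L),C^*(M,\infty)\}\le C^*(M,L)\le C^*(K,L)+\kappa\Lambda\,\frac{nL}{m}\big(C^*(M,\infty)+1\big).
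\]
\end{thm}

\begin{proof}
The lower bound holds because removing a constraint cannot raise the cost. For the upper bound, take a deterministic placement attaining $C^*(M,\infty)$, and let $q_j$ be the fraction of servers holding $j$. Then $\q$ is a replication profile.

Put $\nu(r)=\max_u|B_r(u)|$. Let $r_j$ be the least integer $r\ge0$ with $q_j\nu(r)>1/2$, and let $r_j=D$ if $q_j=0$. At least half of the nodes are at distance at least $r_j$ from every replica of $j$. Hence
\begin{equation}\label{eq:volume}
C^*(M,\infty)\ge\tfrac12\sum_jp_jr_j .
\end{equation}

Let $q_j>0$ and $2r_j\le r\le D$. From any node $v$ there is a shortest path of length at least $D/2$. Take its nodes at distances $0,2r_j+1,2(2r_j+1),\dots$ from $v$, up to distance $r/2$. There are at least $r/(4r_j+2)$ of them. Their balls of radius $r_j$ are disjoint, lie in $B_r(v)$, and have more than $1/(2\Lambda q_j)$ nodes each. Thus $q_j|B_r(v)|\ge r/(\Lambda(8r_j+4))$, and
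\[
\psi_V(cq_j)/n\le2r_j+\Lambda(8r_j+4)/c .
\]
This also holds when $q_j=0$. By \eqref{eq:volume}, $N_V(c\q)\le\kappa\Lambda n\,(C^*(M,\infty)+1)$. Apply Theorem~\ref{thm:main} and average over the origins.
\end{proof}

For uniform popularity, bundling is not essential. The next theorem treats the \emph{independent placement} of \cite{JPS}, in which each server caches $M$ independent samples from $\mc P$.

\begin{thm}\label{thm:indep}
Let $\mc P$ be uniform and $2\le M\le K$. In every network, the independent placement satisfies
\[
\Phi(S)\le\kappa\sum_{k\ge0}72^{-k}\,\psi_S\big(c\,4^{-k}M/K\big).
\]
\end{thm}

\begin{proof}
For $M<24$, keep two files per server and use Lemma~\ref{lem:two}. Otherwise, let $h\ge1$ be the largest integer with $12\cdot2^h\le M$. Split $[K]$ into \emph{blocks} with sizes in $[2^{h-1},2^h]$. Halving the blocks repeatedly gives nested partitions $\Pi_0,\dots,\Pi_h$, where $\Pi_0$ consists of the blocks and the parts of $\Pi_k$ have sizes in $[2^{h-k-1},2^{h-k}]$. In particular, they have at least $2^{-k}M/48$ files.

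We compare with an auxiliary placement. Each server $v$ independently draws two uniform files $Y_v,Z_v$ and a level $k_v\in\{0,\dots,h\}$ with $\Pr[k_v\ge k]=72^{-k}$. It stores the parts of $\Pi_{k_v}$ that contain $Y_v$ and $Z_v$.

\textbf{The auxiliary placement is no better.} Let $J\subseteq[K]$ and $x=|J|/K$. An independent cache avoids $J$ with probability $(1-x)^M$. For every $k\le h$ with $2^{h-k}x\le1$, an auxiliary cache avoids $J$ with probability at least
\[
\omega_k:=72^{-k}(1-2^{h-k}x)^2 .
\]
We claim that some such $\omega_k$ is at least $(1-x)^M$.
\begin{itemize}
\item If $2^hx\le1/2$, then $\omega_0\ge e^{-4\cdot2^hx}\ge e^{-Mx}$.
\item If $x\le1/2<2^hx$, take the least $k$ with $2^{h-k}x\le1/2$. Then $1\le k\le h$ and $2^hx>2^{k-2}\ge k/2$. So $Mx\ge6k$, and $\omega_k\ge72^{-k}/4\ge e^{-6k}\ge e^{-Mx}$.
\item If $x>1/2$, then $\omega_h=72^{-h}(1-x)^2\ge2^{-(M-2)}(1-x)^2\ge(1-x)^M$, because $M-2\ge7h$.
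\end{itemize}
Now fix the requests and all caches except $T_v$. Server $v$ takes exactly one request, so $\OPT_1=\min\{o_0,\min_{j\in T_v}o_j\}$ for some $o_0,\dots,o_K\in[0,\infty]$ that do not depend on $T_v$. For $t<o_0$, the event $\OPT_1>t$ says exactly that $T_v$ avoids $\{j:o_j\le t\}$. By the claim, replacing the independent caches by auxiliary ones, one at a time, cannot decrease $\E\,\OPT_1$.

\textbf{Matching the blocks.} Under the auxiliary placement, first pretend that all levels are $0$. Lemma~\ref{lem:two}, with blocks as files, gives a perfect matching $\sigma$ of expected cost at most $\kappa\psi_S(cM/K)$. We choose $\sigma$ as a function of the blocks containing the variables $X_v,Y_v,Z_v$, and condition on these blocks.

\textbf{Repairing inside a block.} Let $I_b\subseteq S$ be the set of origins of the requests in block $b$. Each $u\in I_b$ defines a \emph{seat} at server $\sigma(u)$, with level $k_{\sigma(u)}$. Let $Y'_u$ be the first of $Y_{\sigma(u)},Z_{\sigma(u)}$ that lies in $b$. If neither does, then $u$ has already paid $D$, and we draw $Y'_u$ uniformly from $b$. Give each request an independent label, equal to $k\ge1$ with probability $2^{-k}$. Under our conditioning, the files $X_u,Y'_u$ are uniform in $b$, and all these files, levels and labels are independent.

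For each $1\le k\le h$ and each part $b'\subseteq b$ of $\Pi_k$, apply Lemma~\ref{lem:surplus} in the space $I_b$. Match the seats of level $k$ with $Y'_u\in b'$ to the requests of label $k$ with $X_u\in b'$. Here
\[
\alpha\le72^{-k}|b'|/|b|,\qquad\beta=2^{-k}|b'|/|b|\ge36\alpha .
\]
Different pairs $(k,b')$ use disjoint seats and requests. Fill the remaining seats using Lemma~\ref{lem:complete}, and send the request in seat $u$ to server $\sigma(u)$. Unless the seat has paid $D$, under $\sigma$ or by being dropped, that server holds the requested file. So the cost exceeds that of $\sigma$ by at most twice the total cost in the applications of Lemma~\ref{lem:surplus}.

Finally, remove the conditioning. Each point lies in $I_b$ independently with probability $|b|/K$. By Lemma~\ref{lem:thin}(b), the expected excess is at most
\[
88\sum_{k=1}^h72^{-k}\sum_{b'\in\Pi_k}\frac{|b'|}{K}\,\psi_S\Big(\frac{2^{-k}|b'|}{36K}\Big)\le88\sum_{k=1}^h72^{-k}\,\psi_S\big(c\,4^{-k}M/K\big).\qedhere
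\]
\end{proof}

\section{Online Perfect Balancing Strategy}\label{sec:online}

Now $n$ requests arrive one at a time, and each must be assigned on arrival to a server that is still free. Thus $L=1$. The origins are independent samples from a known distribution $\mu$ on $V$. We use the Fair-Bias rule of \cite{GGPW}, with the costs $d_j$ in place of distances.

\begin{definition}[Online Strategy]
Let $F$ be the set of free servers. Among all joint distributions of $(u,j,v)$ in which $(u,j)\sim\mu\times\mc P$ and $v$ is uniform on $F$, compute one that minimizes $\E\,d_j(u,v)$. When request $(u,j)$ arrives, draw its server from the conditional distribution of $v$ given $(u,j)$.
\end{definition}

Each step solves a transportation problem of polynomial size. Let $F_k$ be a uniform random $k$-subset of $S$. Let $W_k$ be the expected optimal transport distance between $\mu$ and the uniform distribution on $F_k$. With unlimited storage, the expected total cost of the rule is exactly $\sum_kW_k$ (cf.\ \cite[Lemma~2.2]{GGPW}). Limited storage again contributes an additive term.

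\begin{thm}\label{thm:online}
In every network and under every random placement, the step with $k$ free servers has expected cost at most $W_k+\E\Phi(F_k)/k$. Under the two-bundle placement with $M\ge2$, this is at most
\[
W_k+\frac{\kappa}{n}\,N_S\Big(\frac{ck}{n}\,\q\Big).
\]
\end{thm}

\begin{proof}
Given the placement and the past, the server chosen in each step is uniform on $F$. So when $k$ servers are free, they form a uniform $k$-subset that is independent of the placement.

Fix $F$ and the placement. We exhibit a feasible joint distribution in two steps. First, couple the origin $u$ optimally with a uniform point $u'\in F$, independently of the file $j$. Second, sample the requests of the aligned instance on $F$, solve it optimally, and pick one matched pair uniformly at random. This couples a request $(u',j)$, with $u'$ uniform on $F$ and $j\sim\mc P$ independent, with a uniform server $v\in F$. Glue the two couplings along $(u',j)$ and use $d_j(u,v)\le d(u,u')+d_j(u',v)$. Averaging over $F$ and the placement gives the first bound.

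The two-bundle placement restricted to $F$ is the two-bundle placement on $F$. So Theorem~\ref{thm:main} gives $\Phi(F)\le\kappa N_F(c\q)$, and Lemma~\ref{lem:thin}(b) gives the second bound.
\end{proof}

On the torus this bound has the optimal order. Define
\[
\Sigma:=\min_{\q}\sum_jp_j\min\big\{\sqrt n,\ q_j^{-1/2}\big\},
\]
where $\q$ ranges over replication profiles. This is essentially the replication program of \cite{GPT}, and it involves no load constraint.

\begin{thm}\label{thm:torus}
Consider the torus with $D=\sqrt n$, $L=1$ and $M\ge2$, as $n\to\infty$.
\begin{itemize}
\item[(a)] For every $\mc P$, the online strategy with the two-bundle placement for a minimizing $\q$ has expected cost $O(\Sigma+\sqrt{\log n})$ per request. Every placement has $\E\,\OPT_1/n=\Omega(\Sigma+\sqrt{\log n})$.
\item[(b)] If $\mc P$ is uniform and $M\le K\le nM$, this optimal cost is $\Theta(\sqrt{K/M}+\sqrt{\log n})$. The online strategy also attains it under the independent placement.
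\item[(c)] In the setting of (b), the same order of cost is attained online with $O(K/M)$ expected misses, while every online strategy with $L=1$ has at least $\frac12\lfloor K/(2M)\rfloor$ expected misses. If $K/M\le cn/\log n$, the same order is attained offline by an assignment that has no miss with probability $1-O(n^{-3/2})$.
\end{itemize}
\end{thm}

\begin{proof}
On the torus, $r^2/4\le|B_r(v)|\le2(r+1)^2$ for $0\le r\le\sqrt n$. Hence, for any miss cost $D\ge\sqrt n$,
\begin{equation}\label{eq:torus}
\psi_V(x)/n\le\min\{\sqrt n,\ 2x^{-1/2}\}+(D-\sqrt n)\,e^{-xn}.
\end{equation}

\textbf{Part (a).} By Theorem~\ref{thm:online}, Lemma~\ref{lem:akt} and \eqref{eq:torus}, the step with $k$ free servers has expected cost at most
\[
\kappa\sqrt{n/k}\,\big(\sqrt{\log n}+\Sigma\big).
\]
The upper bound follows from $\sum_{k\le n}\sqrt{n/k}\le2n$.

For the lower bound, fix a placement and define $q_j,r_j$ as in the proof of Theorem~\ref{thm:homog}. If $q_j>0$, then $2q_j(r_j+1)^2>1/2$. The argument for \eqref{eq:volume} therefore shows that the cost per request is at least $\Sigma/4-1/2$. Moreover, two independent sets of origins can be matched to each other through the servers. So $\E\,\OPT_1\ge\E\,\TR_1\ge\tau_n/2=\Omega(n\sqrt{\log n})$.

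\textbf{Part (b).} Put $\lambda=K/M\in[1,n]$. The profile $q_j=1/\lambda$ gives $\Sigma\le\sqrt\lambda$. In any profile at least half of the files have $q_j\le2/\lambda$, so $\Sigma=\Theta(\sqrt\lambda)$. For the independent placement, Theorem~\ref{thm:indep}, Lemma~\ref{lem:thin}(b) and \eqref{eq:torus} give
\[
\E\Phi(F_k)/k\le\kappa\sum_{i\ge0}72^{-i}\,2^i\sqrt{\lambda n/k}=O\big(\sqrt{\lambda n/k}\big).
\]
Sum over $k$ as in (a).

\textbf{Part (c).} Use the two-bundle placement with $q_j=1/\lambda$. In the step with $k$ free servers, run the online rule with the larger miss cost $D_k=\sqrt n\,e^{c_0k/(2\lambda)}$, where $c_0$ is the constant $c$ of Theorem~\ref{thm:online}. The free set remains uniform, so that theorem still applies to each step. By \eqref{eq:torus}, the expected cost of the step, with misses charged $D_k$, is at most
\[
W_k+\kappa\min\big\{\sqrt n,\sqrt{\lambda n/k}\big\}+\kappa\sqrt n\,e^{-c_0k/(2\lambda)} .
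\]
The last terms sum to $O(\lambda\sqrt n)=O(n\sqrt\lambda)$, so the order of the cost is unchanged. The whole expression is $O(\sqrt n)$. Dividing by $D_k$ shows that the step is a miss with probability $O(e^{-c_0k/(2\lambda)})$, and these probabilities sum to $O(\lambda)$.

Conversely, when $k\le\lambda/2$ servers are free, they hold at most half of the library. The next request is then a miss with probability at least $1/2$, under any online strategy.

For the offline claim, apply Theorem~\ref{thm:main} with $D=n^3$. If $\lambda$ is at most a small enough constant times $n/\log n$, the last term of \eqref{eq:torus} is at most $1$. The expected total cost is then $O(n\sqrt\lambda+n\sqrt{\log n})=O(n^{3/2})$. One miss costs $n^3$, so Markov's inequality completes the proof.
\end{proof}

\section{Discussion and Concluding Remarks}\label{sec:discussion}

On the torus with uniform popularity and $M\ge2$, the results identify two regimes. When $K/M\ge\log n$, perfect balance costs only a constant factor more than ignoring the load. When $K/M=o(\log n)$, small caches are asymptotically as good as unlimited ones for offline assignment. This is because $\TR_1$ has coefficient one in Theorem~\ref{thm:main}, so that $\E\,\OPT_1=(1+o(1))\,\E\,\TR_1$.

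Several limitations should be kept in mind. The constants are large, and we have not tried to optimize them. We bound the average distance, not the largest one. The popularity distribution is known and is the same at every origin. For the independent placement with growing $M$ we treated only uniform popularity, and we proved the online strategy order-optimal only on the torus. Finally, the assignments use global information, and our results do not say what a bounded number of load queries can achieve.

To summarize, one file per server can force the network to balance each file separately, and the costs of storage and load then multiply. With two files per server, imbalances between files cancel within roughly the nearest replica distance. Only the imbalance in total demand has to travel farther, and the two costs add.

\appendices
\section{Some Standard Inequalities}

\begin{lemma}[Symmetrization and contraction, see \cite{LT,MZ}]\label{lem:sym}
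Let $\Psi$ be a bounded deterministic function on a set $\mc G$, and let $\varepsilon_v$ be finitely many independent uniform signs.
\begin{itemize}
\item[(a)] Let $\varphi_v$ be independent random bounded functions on $\mc G$, each with finitely many possible outcomes and independent of the signs. Then
\[
\E\sup_{\mc G}\Big[\sum_v(\varphi_v-\E\varphi_v)-2\Psi\Big]\le2\,\E\sup_{\mc G}\Big[\sum_v\varepsilon_v\varphi_v-\Psi\Big].
\]
\item[(b)] Let $a_v$ be bounded functions on $\mc G$, and let $\chi_v:\mathbb R\to\mathbb R$ be $1$-Lipschitz. Then
\[
\E\sup_{\mc G}\Big[\sum_v\varepsilon_v\chi_v(a_v)-\Psi\Big]\le\E\sup_{\mc G}\Big[\sum_v\varepsilon_va_v-\Psi\Big].
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Jensen's inequality, the left side does not decrease when $\E\varphi_v$ is replaced by an independent copy $\varphi'_v$. Multiplying $\varphi_v-\varphi'_v$ by $\varepsilon_v$ preserves the joint law. Now split the supremum in two.

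(b) Fix all signs except $\varepsilon_v$, and call the sum of the other terms $R$. The average over $\varepsilon_v$ is
\[
\tfrac12\sup_{g,g'}\big[\chi_v(a_v(g))-\chi_v(a_v(g'))+R(g)+R(g')\big].
\]
Bound the first difference by $|a_v(g)-a_v(g')|$, and drop the absolute value by the symmetry of $g$ and $g'$. This removes $\chi_v$. Repeat for each $v$.
\end{proof}

\begin{lemma}[Thinning]\label{lem:thin}
Let $0\le x\le1$, and let $I$ contain each point of $S$ independently with probability $\rho$.
\begin{itemize}
\item[(a)] For every $B\subseteq S$, $\E e^{-x|B\cap I|}\le e^{-\rho x|B|/2}$.
\item[(b)] $\E\psi_I(x)\le\rho\,\psi_S(\rho x/2)$. This also holds when $I$ is a uniform $k$-subset of $S$ and $\rho=k/n$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $1-e^{-x}\ge x/2$. For (b), assume $n\ge2$, condition on $v\in I$, and let $B=B_r(v)\cap S$. Every other point lies in $I$ with probability $\rho'=\rho$ in the first model and $\rho'=(k-1)/(n-1)$ in the second. A convex function of a hypergeometric variable has expectation at most that for the corresponding binomial variable \cite[Theorem~4]{Hoeffding}. So in both models
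\[
\E\big[e^{-x|B\cap I|}\mid v\in I\big]\le e^{-x(1+\rho'(|B|-1))/2}\le e^{-\rho x|B|/2}.
\]
The last inequality compares two exponents that are linear in $|B|$, and it holds at $|B|=1$ and $|B|=n$. Multiply by $\rho$, integrate over $r$, and sum over $v$.
\end{proof}

\begin{lemma}[Matching on the torus]\label{lem:akt}
Let $\tau_k$ be the expected optimal cost of matching two independent samples of $k$ independent uniform nodes of the torus. Then
\[
c\sqrt{nk\log(k+1)}-2k\le\tau_k\le\kappa\sqrt{nk\log(k+1)}+2k .
\]
Moreover, $W_k\le\tau_k/k$ when $\mu$ is uniform and $1\le k\le n$.
\end{lemma}

\begin{proof}
For two independent uniform samples of size $k$ in the unit square, the expected optimal matching length is $\Theta(\sqrt{k\log(k+1)})$ \cite{AKT,BL}. The same order holds on the continuous unit torus. Indeed, identifying opposite sides only shortens distances, and folding the torus in both coordinates is a $1$-Lipschitz map onto a square of side $1/2$ that preserves uniformity. Now scale by $\sqrt n$, and note that the $\ell_1$ and Euclidean distances are comparable. Rounding the points to the nearest nodes changes each $\ell_1$ distance by at most $2$.

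For the last claim, \cite[Lemma~4.3]{GGPW} states that the expected transport distance from the uniform distribution to a sample of $k$ nodes is no larger without replacement than with replacement. By convexity, replacing the uniform distribution by a second independent sample does not decrease it either.
\end{proof}

\end{document}
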